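# How Reliably Can Stationarity Be Selected? Uniformly Valid Weights and a Sharp Limit for Long Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what any adaptive Lasso weight can achieve if the probability of spurious stationarity must be small over *all* unit root autoregressions with $p$ lagged differences, with unrestricted lag coefficients and initial values. For Gaussian errors, a fixed stationary autoregression can be detected under this requirement if and only if $p=o(T)$. In that range, a variance ratio maximised over all lag filters meets the requirement in finite samples. It loses no local asymptotic power against near-integrated alternatives with fixed ARMA errors. For non-Gaussian i.i.d. errors with four moments, it has these properties asymptotically if $p\log T=o(T)$. For Gaussian errors and levels $\alpha$ with $1\ll\log(1/\alpha)\ll T$, we also find the exact limit of reliability: detection of a stationary autoregression with mean lag $\tau$ has a sharp threshold at $\log(1/\alpha)\sim T/\{2(p+1+2\tau)\}$. One rule attains the threshold without knowing the alternative. The models contain an intercept but no trend.

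## 1 Introduction

Including the lagged level in an augmented Dickey–Fuller (ADF) regression amounts to declaring a series stationary. Kock (2016) proved that the adaptive Lasso makes this decision consistently. Arnold and Reinschlüssel (2024) multiply the penalty weight of the lagged level by a statistic of Herwartz and Siedenburg (2010) that has different stochastic orders under the two hypotheses. They ask how this weight should be chosen, and leave open how to combine reliable selection with power against local alternatives when regressors are correlated.

Their guarantees concern one data-generating process at a time. Their statistic also needs a long-run variance estimate, and their simulations show difficulties under strongly negative moving average errors. Part of this difficulty is intrinsic. If the short-run dynamics are unrestricted, unit root processes approximate stationary ones arbitrarily well (Cochrane, 1991; Blough, 1992; Faust, 1996). Pötscher (2002) and Müller (2008) prove related impossibility results.

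The available positive results lie far from these obstructions. Said and Dickey (1984) and Chang and Park (2002) allow $o(T^{1/3})$ and $o(T^{1/2})$ lags for a fixed error process. Mikusheva (2007) obtains uniformity in the largest root for a fixed lag order. Andrews, Li and Zheng (2026) allow arbitrary initial conditions in a first-order model. Reichold and Schneider (2025) derive local detection rates for the adaptive Lasso in cointegrating regressions.

We require reliability over the entire unit root model that the ADF regression represents, and obtain two answers.

First, with Gaussian errors the requirement costs no local asymptotic power if $p=o(T)$, and it rules out consistent detection otherwise. The positive result uses an enriching statistic that is a largest generalised eigenvalue.

Second, the evidence that a Gaussian stationary autoregression with mean lag $\tau$ can supply against this model is, to first order,

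$$\mathcal I_T=\frac{T}{2(p+1+2\tau)}.\tag{1}$$

For $1\ll a\ll T$, spurious stationarity can be held below $e^{-a}$ with power tending to one if $\limsup a/\mathcal I_T<1$. If $\liminf a/\mathcal I_T>1$, every such procedure has power tending to zero. The closest precursor we know is Paparoditis and Politis (2018), who show that the ADF statistic diverges at rate $\sqrt{T/p}$ under fixed alternatives. That result concerns one statistic and does not control its null distribution uniformly.

Several ingredients are established ideas. Maximising over nuisance parameters is a classical route to exact tests (see Dufour, 2006). Our ratios adapt those of Sargan and Bhargava (1983) and Stock (1999), whose class Arnold and Reinschlüssel suggest as a source of weights. Franchi, Georgiev and Paruolo (2024) use canonical correlations with deterministic functions to count stochastic trends. The main new step is to show that optimising over $o(T)$ filter coefficients cannot create low-frequency persistence.

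Section 2 sets out the framework, Section 3 constructs the weight, and Section 4 establishes the threshold. Section 5 concludes, and the Appendix contains the proofs. Throughout, $L$ is the lag operator, $W$ is standard Brownian motion, and $W_c(r)=\int_0^re^{-c(r-s)}dW(s)$. Limits are taken as $T\to\infty$, and $p$ may depend on $T$.

## 2 Reliable selection of autoregressions using the adaptive Lasso

We observe $y_{-p},\dots,y_T$. The adaptive Lasso minimises

$$\sum_{t=1}^T\Big(\Delta y_t-\rho y_{t-1}-\sum_{j=1}^p\delta_j\Delta y_{t-j}\Big)^2+2\lambda\Big(w_1|\rho|+\sum_{j=1}^pw_{2,j}|\delta_j|\Big).\tag{2}$$

A *rule* is any possibly randomised decision to declare the series stationary. Every choice of weights and tuning in (2) defines a rule. Conversely, call a regressor active when its first-order condition binds, as Arnold and Reinschlüssel do. Any rule is then implemented by setting $w_1=0$ when it declares stationarity and $w_1=\infty$ otherwise. The best possible weight is therefore as good as the best possible rule.

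**Assumption 1 (Innovations).** The $\varepsilon_t$ are i.i.d. with a fixed law $F$ that has mean zero, variance one and a finite fourth moment.

**Definition 1 (Uniform level).** Let $\mathcal P_0(p,F)$ contain all laws under which

$$\delta(L)\Delta y_t=\sigma\varepsilon_t,\quad t=1,\dots,T,\qquad \delta(z)=1-\sum_{j=1}^p\delta_jz^j,$$

for some $\sigma>0$ and $(\delta_j)\in\mathbb R^p$, with arbitrary initial values $y_{-p},\dots,y_0$. A rule has *uniform level* $\alpha$ if it declares stationarity with probability at most $\alpha$ under each such law.

The class allows repeated unit roots, seasonal roots and explosive roots. Power is evaluated under the following processes.

**Assumption 2 (Alternatives).** We have $y_t=\mu+x_t$, where $x_t=\varrho_Tx_{t-1}+\xi_t$ for $t>-p$, $\varrho_T\in[0,1]$ and $x_{-p}=o_p(\sqrt T)$. The errors are the stationary solution of $\phi(L)\xi_t=\zeta(L)\varepsilon_t$. The polynomials $\phi,\zeta$ are fixed, $\phi(0)=1$, $\phi$ has no zero in $|z|\le1$, and $\zeta(1)\ne0$.

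For $\varrho_T<1$, put

$$\Phi(z)=(1-\varrho_Tz)\phi(z),\qquad \tau=-\frac{\Phi'(1)}{\Phi(1)}=\frac{\varrho_T}{1-\varrho_T}-\frac{\phi'(1)}{\phi(1)}.$$

Thus $\tau$ is the mean lag of the impulse response $1/\Phi(L)$.

## 3 A uniformly valid weight

### 3.1 Construction

An *$m$-partition* divides $\{1,\dots,T\}$ into consecutive blocks with lengths $m_k\in[m,2m)$, where $m\geq2$. Let $\Pi$ replace each coordinate of $u\in\mathbb R^T$ by its block mean. Define

$$\bar u(r)=\frac{(\Pi u)_{\lceil rT\rceil\vee1}}{\sqrt T},\qquad \hat\sigma^2(u)=\frac{\|u-\Pi u\|^2}{\sum_k(m_k^2-1)/6},\qquad R(u)=\frac{g(\bar u)}{\hat\sigma(u)},$$

with $0/0=0$. Here $g$ is a fixed seminorm on bounded measurable functions on $[0,1]$ that vanishes on constants and satisfies $g(f)\le C\sup|f|$. The main examples are

$$g_{\rm SB}^2(f)=\int_0^1\Big(f-\int_0^1f\Big)^2,\qquad g_{\bar c}^2(f)=\bar c^2\int_0^1\{f-f(0)\}^2+\bar c\{f(1)-f(0)\}^2,\quad \bar c>0.$$

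**Algorithm 1.**

1. Choose $g$ and an $m$-partition.
2. Compute
$$\mathcal J=\sup_{b\ne0,\ \deg b\le p}R\big((b(L)y_t)_{t=1}^T\big).$$
3. Declare stationarity if $\mathcal J$ is below a chosen threshold.

For both examples of $g$, $\mathcal J^2$ is the largest generalised eigenvalue of two matrices of order $p+1$. The series is declared stationary only if no filter of degree $p$ makes it resemble a random walk.

The statistic also yields a finite weight. Let $\hat e_t$ be the residuals from (2) with $\rho$ held at zero, and take $w_1=\mathcal J\,|\sum_ty_{t-1}\hat e_t|$. Provided the sum is non-zero, the first-order conditions give $\hat\rho\neq0$ if $\lambda\mathcal J<1$ and $\hat\rho=0$ if $\lambda\mathcal J>1$.

### 3.2 Level and local power

**Theorem 1 (Uniform validity without loss of local power).** Let Assumption 1 hold, and put $S_t=\sum_{i=1}^t\varepsilon_i$.

1. For every $T$ and $p$, every law in $\mathcal P_0(p,F)$ satisfies $\mathcal J\ge R(S)$ almost surely. If $m\to\infty$ and $m=o(T)$, then $R(S)\to_d g(W)$.

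Now let Assumption 2 hold, with $p+1=o(m)$ and $m=o(T)$. If $F$ is not Gaussian, assume also that $m\log T=o(T)$.

2. If $T(1-\varrho_T)\to c\in[0,\infty)$, then $\mathcal J=R(y)+o_p(1)\to_d g(W_c)$.
3. If $T(1-\varrho_T)\to\infty$, then $\mathcal J\to_p0$.

*Proof.* See the Appendix.

For Gaussian errors, the law of $R(S)$ is known, so its $\alpha$-quantile gives uniform level $\alpha$ in finite samples. For unknown $F$ and either example of $g$, the quantile of $g(W)$ does so asymptotically.

Part 2 shows that the maximisation leaves the local limit unchanged. With $g=g_{\bar c}$, the local power function is that of the point-optimal test of Elliott, Rothenberg and Stock (1996) for the model with an intercept. It touches their Gaussian power envelope at $c=\bar c$, although that envelope treats the short-run dynamics as known.

The conclusion survives near-cancellation by a moving average root.

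**Corollary 1.** Let $y_t=\mu+x_t-\beta_Tx_{t-1}$, where $x_t$, started at time $-p-1$, satisfies the conditions of Theorem 1, part 2. If $\beta_T\in[0,1)$ and $\liminf p(1-\beta_T)>0$, then $\mathcal J\to_d g(W_c)$.

*Proof.* See the Appendix.

For Gaussian errors, admissible $p$ and $m$ exist whenever $T(1-\beta_T)\to\infty$. This includes the rate $1-\beta_T\asymp T^{-1/2}$ of Nabeya and Perron (1994). At that rate, Wardak and Karmakar (2026) find distorted limits for the usual $M$-tests in a model with trend.

## 4 The limit of reliable selection

From here on, $F=N(0,1)$.

### 4.1 A bound for all weights

**Theorem 2 (Impossibility).** Let $y_t-\mu$ be a stationary Gaussian autoregression with lag polynomial $\Phi$, where $\phi$ is fixed and $\deg\Phi\le p+1$. Let $\pi_T$ be the power of a rule of uniform level $\alpha\in(0,1)$, and define $\mathcal I_T$ by (1).

1. For every $T$,
$$\pi_T\le\frac{\mathcal I_T+\log2}{\log(1/\alpha)},\qquad 1-\pi_T\ge\exp\Big(-\frac{e^{4\mathcal I_T}}{1-\alpha}\Big).$$
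2. If $\alpha=e^{-a}$ with $a\to\infty$, $a=o(T)$ and $\liminf 2a(p+1+2\tau)/T>1$, then $\pi_T\to0$.

*Proof.* See the Appendix.

For example, take $T=100$, $p=12$ and a stationary first-order autoregression with coefficient $.95$. No weight with uniform level $.01$ detects it with probability above $.37$.

### 4.2 Attaining the bound

**Theorem 3 (Sharp threshold).** Let $a\to\infty$ and $a=o(T)$. There is a rule, depending only on $(T,p,a)$ and the data, with the following properties.

1. It has uniform level $e^{-a}$ for every $T$.
2. Its power tends to one along every Gaussian sequence satisfying Assumption 2 with $\varrho_T<1$ and
$$\limsup\frac{2a(p+1+2\tau)}{T}<1.$$

*Proof.* See the Appendix.

The last condition forces $T(1-\varrho_T)\to\infty$, so a stationary initial value satisfies Assumption 2. Theorems 2 and 3 therefore match.

For $\varrho_T=1-c_T/T$ with $1\ll c_T\ll T$ and $p=o(T)$, the threshold reads

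$$\frac1{\log(1/\alpha)}\sim\frac4{c_T}+\frac{2p}{T}.$$

The first term is the inverse of the familiar Kullback–Leibler distance between an Ornstein–Uhlenbeck process and Brownian motion. The second is the price of the unknown lags. For a fixed alternative and $p\to\infty$, the threshold is $T/(2p)$, however far the roots are from unity.

**Corollary 2 (Admissible lag orders).** Fix $\alpha\in(0,1)$ and a stationary Gaussian autoregression of order at most $p+1$. Rules of uniform level $\alpha$ whose power against it tends to one exist if and only if $p=o(T)$. In that case, one sequence of rules has uniform level tending to zero and detects every such fixed alternative.

*Proof.* If $p\ne o(T)$, then $\mathcal I_T$ is bounded along a subsequence, and the second inequality of Theorem 2 applies. If $p=o(T)$, use Theorem 3 with $a=\sqrt{T/(p+1)}$. ∎

## 5 Conclusion

Reliable selection and optimal local power are compatible in Gaussian ADF models with any number $p=o(T)$ of unrestricted lags. The quantity $\mathcal I_T$ determines how small the probability of spurious stationarity can be made. No enriching statistic computed from the same series can improve on it.

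The results concern the decision about $y_{t-1}$ and do not address recovery of the lag pattern. The rule in Theorem 3 is an existence construction. Algorithm 1 is directly computable, but we have not quantified its finite-sample conservativeness. Linear trends, the sharp constant for non-Gaussian errors, and removal of the logarithm in the non-Gaussian case remain open here.

## Appendix: Proofs

Lemmas 1 and 2 control data-dependent filters and lead to Theorem 1 and Corollary 1. We then prove Theorem 2. Lemma 3 prepares the proof of Theorem 3.

We write $\|\cdot\|_F$ for the Frobenius norm and $\|G\|_1$ for the sum of the absolute coefficients of a polynomial $G$. Put $\varrho=\varrho_T$, $\theta=1-\varrho$ and $q=\deg\phi+\deg\zeta+1$. All stochastic order terms are uniform over the filters under consideration. We may take $\mu=0$.

### A.1 Data-dependent filters

A fixed filter with $d$ coefficients, applied to white noise, has no autocorrelation at lags $d$ and beyond. The next lemma is a sample version that holds for all filters at once.

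**Lemma 1.** Let Assumption 1 hold, $1\le d=o(n)$, and $\mathcal V_d=\{(b(L)\varepsilon_t)_{t=1}^n:\deg b<d\}$. Suppose that $F$ is Gaussian or $d\log n=o(n)$. Let $K$ be a deterministic real $n\times n$ matrix with $K_{tt'}=0$ for $|t-t'|<d$, whose rows and columns have Euclidean norms at most $\varkappa$. Then

$$\sup_{0\ne u\in\mathcal V_d}\frac{|u'Ku|}{\|u\|^2}=O_p\Big(\frac{\varkappa d}{\sqrt n}\Big).$$

*Proof.* For an interval $I$, let $X_I=(\varepsilon_{t-j})_{t\in I,\,0\le j<d}$. Write $X$ for the full matrix, so that $u=Xb$. Suppose $\tilde K$ is indexed by $I\times J$ and vanishes for $|t-t'|<d$. Each entry of $X_I'\tilde KX_J$ is then a quadratic form in $\varepsilon$ without square terms. Hence

$$\mathbb E\|X_I'\tilde KX_J\|_F^2\le2d^2\|\tilde K\|_F^2.\tag{A1}$$

*Case $d\log n=o(n)$.* By (A1), it suffices to show that $\lambda_{\min}(X'X)\ge n/8$ with probability tending to one.

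Choose $n_1=\lfloor n/(2d)\rfloor$ intervals $I_i$ of length $d$, separated by gaps of length $d$. The matrices $A_i=X_{I_i}'X_{I_i}/d$ are independent with mean $I$. For a unit vector $b$, the coordinate $(A_ib)_j$ is a quadratic form with mean $b_j$, whose coefficient matrix has squared Frobenius norm $1/d$. Its variance is at most $C/d$. Thus $\mathbb EA_i^2\preceq C_1I$, and $\mathbb Ee^{-sA_i}\preceq e^{-s+C_1s^2/2}I$ for $s>0$.

For independent symmetric matrices $Y_i$, Tropp (2012, Theorem 3.6) gives

$$\Pr\Big\{\lambda_{\max}\Big(\sum Y_i\Big)\ge v\Big\}\le e^{-sv}\operatorname{tr}\exp\Big(\sum\log\mathbb Ee^{sY_i}\Big).$$

Take $Y_i=-A_i$, $v=-n_1/2$ and $s=1/(2C_1)$. Then $\Pr\{\lambda_{\min}(\sum A_i)\le n_1/2\}\le de^{-n_1/(8C_1)}\to0$. Since $X'X\succeq d\sum A_i$, the claim follows.

*Gaussian case.* Here we allow small singular values and show that their singular vectors contribute little.

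Cover $\{1,\dots,n\}$ by 20 intervals of length $n_0=\lceil n/20\rceil$. Split the entries of $K$ among 400 matrices, each supported on a product $I\times J$ of these intervals. It suffices to treat one such matrix $\tilde K$. For large $n$, there are intervals $I',J'\subset\{1,\dots,n\}$ of length $n_0$ at distance at least $d$ from $I$, from $J$ and from each other.

The matrix $Z=(X_I+iX_{I'})/\sqrt2$ has the form $(z_{t-j})$, with i.i.d. standard circular complex Gaussian $z_t$. Let $\Omega_I$ project onto the span of its left singular vectors whose squared singular values lie in $(0,n_0/2)$. Then

$$\mathbb E\operatorname{tr}\Omega_I\le4\,\mathbb E\|Z^*Z/n_0-I\|_F^2=4d^2/n_0.$$

The substitution $z_t\mapsto e^{i\omega t}z_t$ preserves the law of $Z$. It multiplies $Z$ on both sides by diagonal unitary matrices, and it multiplies $(\Omega_I)_{tt'}$ by $e^{i\omega(t-t')}$. As $\omega$ is arbitrary, $\mathbb E\Omega_I$ is diagonal. Therefore

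$$\mathbb E\|\tilde K'\Omega_I\|_F^2=\operatorname{tr}(\tilde K\tilde K'\,\mathbb E\Omega_I)\le4\varkappa^2d^2/n_0.\tag{A2}$$

The same bound holds for $\tilde K\Omega_J$, where $\Omega_J$ is built from $J$ and $J'$.

For real $b$, we have $u_I=\sqrt2\operatorname{Re}Zb$ and $\|Zb\|^2\le\|u\|^2/2$. The singular value decomposition gives $Zb=\Omega_IZb+Zb^I$ with $\|b^I\|^2\le\|u\|^2/n_0$. Thus $u_I=v_I+w_I$, where

$$v_I=\sqrt2\operatorname{Re}(\Omega_IZb),\qquad w_I=X_I\operatorname{Re}b^I-X_{I'}\operatorname{Im}b^I,\qquad \|v_I\|,\|w_I\|\le\|u\|.$$

Decompose $u_J$ likewise. From $u_I'\tilde Ku_J=v_I'\tilde Ku_J+w_I'\tilde Kv_J+w_I'\tilde Kw_J$ we obtain

$$\frac{|u_I'\tilde Ku_J|}{\|u\|^2}\le\|\tilde K'\Omega_I\|_F+\|\tilde K\Omega_J\|_F+\frac1{n_0}\sum_{H_1\in\{I,I'\}}\sum_{H_2\in\{J,J'\}}\|X_{H_1}'\tilde KX_{H_2}\|_F.$$

The right side does not depend on $b$. Inequality (A1) applies to the pair $(I,J)$ because of the zero band, and to the other three pairs because they are separated. With (A2) and $\|\tilde K\|_F^2\le n_0\varkappa^2$, the right side has expectation $O(\varkappa d/\sqrt n)$. ∎

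**Lemma 2.** Let Assumptions 1 and 2 hold, and let $\Pi$ belong to an $m$-partition with $m\to\infty$ and $m=o(T)$. Suppose that $F$ is Gaussian or $m\log T=o(T)$. The following hold uniformly over $\deg b\le p$.

1. If $p=o(m)$, then $u=b(L)\xi$ satisfies $\|\Pi u\|\le o_p(1)\|u\|$.
2. If $\varrho<1$, $n_\varrho=\lceil1/\theta\rceil$ and $p+n_\varrho\le m$, then $u=b(L)x$ satisfies
$$\|\Pi u\|\le\Big\{C\sqrt{(p+n_\varrho)/m}+o_p(1)\Big\}\|u\|,$$
where $C$ depends only on $\phi$ and $\zeta$.

*Proof.* In part 1, take $G=\phi/\phi(1)$ and $d=p+q$. In part 2, take

$$G(z)=\frac{1-\varrho^{n_\varrho}z^{n_\varrho}}{1-\varrho^{n_\varrho}}\,\frac{\phi(z)}{\phi(1)},\qquad d=p+n_\varrho+q.$$

In both cases $G(1)=1$, $\deg G\le d$ and $\|G\|_1\le C$, since $\varrho^{n_\varrho}\le e^{-1}$. Put $w_t=G(L)u_t$ for $d<t\le T$, and $w_t=0$ otherwise. Up to a shift of the time index, $(w_t)_{t>d}$ belongs to $\mathcal V_d$.

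Extend $u$ by zero. The block sums of $L^ju-u$ telescope, so Cauchy–Schwarz gives $\|\Pi(L^ju-u)\|\le2\sqrt{j/m}\,\|u\|$. Any $v$ supported on $d$ coordinates satisfies $\|\Pi v\|\le\sqrt{d/m}\,\|v\|$. Consequently,

$$\|\Pi(u-w)\|\le C\sqrt{d/m}\,\|u\|,\qquad\|w\|\le C\|u\|.$$

The part of $\Pi$ with $|t-t'|<d$ has operator norm at most $2d/m$. Lemma 1 applies to the remaining part with $\varkappa=m^{-1/2}$. Hence

$$\|\Pi w\|^2=w'\Pi w\le\{2d/m+O_p(d/\sqrt{mT})\}\|w\|^2.$$

Since $d=O(m)$ and $m=o(T)$, both claims follow. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** *Part 1.* Under the null, $\delta(L)y_t=\delta(L)y_0+\sigma S_t$. Since $R$ is invariant to location and scale, $\mathcal J\ge R(S)$.

The block contributions to $\|S-\Pi S\|^2$ are independent, with means $(m_k^2-1)/6$ and variances $O(m^4)$. Thus $\hat\sigma(S)\to_p1$. Donsker's theorem and $m=o(T)$ give $g(\bar S)\to_dg(W)$.

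*Parts 2 and 3.* Write $u^\circ=u-\Pi u$. For every $u$,

$$\sup|\bar u|\le\frac{\|\Pi u\|}{\sqrt{mT}},\qquad \frac{3\|u^\circ\|^2}{mT}\le\hat\sigma^2(u)\le\frac{8\|u^\circ\|^2}{mT}.\tag{A3}$$

Passing to subsequences, we may assume $\theta m\to\infty$ or $\theta m=O(1)$. The first case arises only in part 3. There Lemma 2, part 2, gives $\|\Pi U\|\le o_p(1)\|U^\circ\|$ for all $U=b(L)x$. So $\mathcal J\to_p0$ by (A3).

Now let $\theta m=O(1)$.

*Step 1: the unfiltered series.* Put $\varsigma=\zeta(1)/\phi(1)$, and let $S^\xi$ be the partial sums of $\xi$. By the Beveridge–Nelson decomposition, $S^\xi-\varsigma S$ is a constant plus a stationary process with finite fourth moments.

For $\theta>0$ we have $\|x\|^2=O_p(T/\theta)$. Also, $\Delta(x-S^\xi)_t=-\theta x_{t-1}$. For any $m'$-partition with projection $\Pi'$, it follows that

$$\|(I-\Pi')(x-S^\xi)\|\le2m'\theta\|x\|=O_p(m'\sqrt{\theta T}).$$

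If $m'\to\infty$, $m'\le m$ and $\theta m'\to0$, the variance estimate for that partition therefore satisfies

$$\hat\sigma_{m'}(x)\to_p|\varsigma|.\tag{A4}$$

Refining a partition reduces the within-block sum of squares. Apply (A4) to refinements with $m'/m\to0$ arbitrarily slowly. This shows that $1/\hat\sigma(x)=O_p(1)$.

If $\theta T\to c$, then (A4) holds with $m'=m$, and $T^{-1/2}x_{\lceil rT\rceil}$ converges weakly to $\varsigma W_c(r)$. Hence $R(x)\to_dg(W_c)$.

If $\theta T\to\infty$, let $\tilde S_t=\sum_{-p<i\le t}\xi_i$, with empty sums equal to zero. Summation by parts gives

$$x_t=\varrho^{t+p}x_{-p}+\theta\sum_{j\ge0}\varrho^j(\tilde S_t-\tilde S_{t-j-1}).$$

For each $\epsilon>0$, the total weight on $j>\epsilon T$ tends to zero. Tightness and asymptotic equicontinuity of $\tilde S/\sqrt T$ then give $\max_t|x_t|=o_p(\sqrt T)$. Hence $R(x)\to_p0$.

*Step 2: the supremum.* Divide $b(z)=b_*+(1-\varrho z)\tilde b(z)$, with $b_*$ a scalar. Then

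$$U=b(L)x=b_*x+u,\qquad u=\tilde b(L)\xi.$$

Choose a refinement $\Pi'$ with $p+1=o(m')$ and $m'=o(m)$. Lemma 2, part 1, gives $\|\Pi u\|\le\|\Pi'u\|\le o_p(1)\|u\|$. Step 1 gives $\|(I-\Pi')x\|=o_p(1)\|x^\circ\|$. Therefore

$$|\langle x^\circ,u^\circ\rangle|=|\langle x^\circ,u\rangle|\le\|x^\circ\|\|\Pi'u\|+\|(I-\Pi')x\|\|u\|\le o_p(1)\|x^\circ\|\|u\|.$$

It follows that

$$\|U^\circ\|^2\ge\{1-o_p(1)\}\,(b_*^2\|x^\circ\|^2+\|u\|^2).$$

Moreover, $g(\bar U)\le|b_*|g(\bar x)+C\|\Pi u\|/\sqrt{mT}$. By (A3),

$$R(x)\le\mathcal J\le\{1+o_p(1)\}R(x)+o_p(1).$$

Step 1 completes the proof. ∎

**Proof of Corollary 1.** A filter of degree $p$ applied to $y$ is a filter of degree $p+1$ applied to $x$. So $\mathcal J\le R(x)+o_p(1)$ by Theorem 1.

For the lower bound, take $b(z)=\sum_{j=0}^p\beta_T^jz^j$. Then $b(L)y_t$ is proportional to $x_t+C_Tv_t$, where $v_t=x_t-x_{t-p-1}$ and $C_T=\beta_T^{p+1}/(1-\beta_T^{p+1})=O(1)$. We have $\|v\|^2=O_p(Tp)=o_p(Tm)$ and $\max_t|v_t|=o_p(\sqrt T)$. Since $g$ and $\hat\sigma$ are seminorms, this filter gives the value $R(x)+o_p(1)$. ∎

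### A.3 Proof of Theorem 2

We construct one null law close to the alternative, using the Christoffel–Darboux kernel of linear prediction theory. Take the innovation variance to be one. Put $N=p+1+2\tau$ and

$$B(z)=\frac{z^{p+1}\Phi(1/z)}{\Phi(z)}=\sum_{j\ge0}B_jz^j,\qquad D(z)=\frac{1-B(z)}{1-z}=\sum_{j\ge0}D_jz^j.$$

Both functions are analytic on the closed unit disc. We have $B(1)=1$ and $D(1)=B'(1)=N$. On the unit circle $|B|=1$, so $|1-B|^2=2\operatorname{Re}(1-B)$. Integrating Fejér kernels gives

$$\sum_jD_j^2=\sum_jB_j\,\frac1{2\pi}\int_{-\pi}^\pi\frac{|1-e^{ij\omega}|^2}{|1-e^{i\omega}|^2}\,d\omega=\sum_jjB_j=N.\tag{A5}$$

In particular $N>0$, because $B$ is not constant.

The function $\Phi(z)\{1-zD(z)/N\}$ is a polynomial of degree at most $p+1$. It equals one at $z=0$ and zero at $z=1$. It can therefore be written as $(1-z)\delta^*(z)$, with $\delta^*(0)=1$ and $\deg\delta^*\le p$.

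Let $Q$ be the stationary alternative. Let $P$ give $(x_t)_{t\le0}$ the same law and continue with $\delta^*(L)\Delta x_t=\varepsilon_t$. Then $P\in\mathcal P_0(p,F)$. Define

$$r_t=\Phi(L)x_t-\delta^*(L)\Delta x_t=N^{-1}D(L)\Phi(L)x_{t-1}.$$

This is a linear function of $x_{t-1},\dots,x_{t-p-1}$.

Under $Q$, we have $r_t=N^{-1}D(L)\varepsilon_{t-1}$, which has variance $1/N$ by (A5). Moreover,

$$\log\frac{dQ}{dP}=\sum_{t=1}^T\big(r_t^2/2-r_t\varepsilon_t\big).\tag{A6}$$

Hence $\mathrm{KL}(Q\|P)=\mathcal I_T$.

Under $P$, we have $\Phi(L)x_t=\varepsilon_t+r_t$ for $t\ge1$. By (A5) and Cauchy–Schwarz,

$$\mathbb E_Pr_t^2\le\frac2N\Big(1+\sum_{1\le i<t}\mathbb E_Pr_i^2\Big).$$

Iteration gives $\mathrm{KL}(P\|Q)=\frac12\sum_t\mathbb E_Pr_t^2\le(e^{4\mathcal I_T}-1)/2$.

The data processing inequality yields

$$\mathrm{KL}(Q\|P)\ge\pi_T\log\frac1\alpha-\log2,\qquad\mathrm{KL}(P\|Q)\ge(1-\alpha)\log\frac1{1-\pi_T}-\log2.$$

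These prove part 1.

In part 2, $N\to\infty$. On the unit circle,

$$\sup|D|\le\frac\pi2\sup|B'|\le\frac\pi2\big(p+1+2\sup|\Phi'/\Phi|\big)=O(N).$$

Under $Q$, the covariance matrix of $(r_t)_{t=1}^T$ thus has bounded operator norm and trace $T/N$. So (A6) has variance $O(\mathcal I_T)$. Choose $\epsilon>0$ with $\mathcal I_T\le(1-2\epsilon)a$ eventually. By Chebyshev's inequality,

$$\pi_T\le e^{(1-\epsilon)a}e^{-a}+Q\Big\{\log\frac{dQ}{dP}>(1-\epsilon)a\Big\}\le e^{-\epsilon a}+O(1/a)\to0.\qquad∎$$

### A.4 Proof of Theorem 3

Let $\mathcal S$ be the countable set of even, compactly supported step functions $\psi>-1$ with finitely many rational break points and rational values. Write

$$\Lambda(\psi)=\frac1{4\pi}\int_{\mathbb R}\log\{1+\psi(\nu)\}\,d\nu,\qquad\hat k(\nu)=\int_{\mathbb R} k(t)e^{-i\nu t}dt.$$

**Lemma 3.** Let $r_0,s\ge0$ and $\Lambda_0,\eta>0$, with $2\Lambda_0(r_0+2s)<1$. There are $\psi\in\mathcal S$ and a real even Schwartz function $k$, vanishing on a neighbourhood of $[-r_0,r_0]$, such that

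$$\Lambda(\psi)>\Lambda_0,\qquad \nu^2\psi(\nu)\le(1+s^2\nu^2)\hat k(\nu)+\eta\quad\text{for all }\nu.$$

*Proof.* Choose $r>r_0$ with $\gamma=1/(r+2s)>2\Lambda_0$. For $\operatorname{Re}z\ge0$, define continuous-time analogues of the functions in A.3:

$$B(z)=e^{-rz}\frac{1-sz}{1+sz},\qquad D(z)=\frac{1-B(z)}z,\qquad A(z)=1-\gamma D(z).$$

Then $D$ is the Laplace transform of the function $f$ equal to $1$ on $[0,r]$ and to $2e^{-(t-r)/s}$ for $t>r$, the tail being absent if $s=0$. Since $\gamma f$ is a probability density, $|\gamma D(z)|<1$ for $z\ne0$. Hence $|A|\le2$, and the only zero of $A$ is a simple one at the origin. Also $|D(z)|\le2/|z|$.

Put $\psi_*(\nu)=|A(i\nu)|^{-2}-1\ge-3/4$. For $z=i\nu$, we have $|B|=1$, and therefore

$$B\bar D=D,\qquad\operatorname{Re}(B/z)=-\operatorname{Re}D,\qquad2\operatorname{Re}(D/z)=-|D|^2.$$

These identities give $1-|A|^2=-2\gamma\operatorname{Re}(B\bar A/z)$. Thus

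$$\frac{\nu^2\psi_*(\nu)}{1+s^2\nu^2}=2\gamma\operatorname{Re}\{e^{-ir\nu}H(i\nu)\},\qquad H(z)=\frac z{(1+sz)^2A(z)}.\tag{A7}$$

The function $H$ is analytic on the closed right half-plane and is $O(1+|z|)$ there. Its derivatives on the imaginary axis are polynomially bounded. Apply the Paley–Wiener theorem to $H(z)/(1+z)^2$. It shows that (A7) is the Fourier transform of a distribution supported in $|t|\ge r$.

Let $\omega_0$ be a smooth even probability density supported in $(-1,1)$, with $\hat\omega_0\ge0$. For $0<\epsilon<r-r_0$, put

$$\psi_\epsilon(\nu)=\hat\omega_0(\epsilon\nu)\psi_*(\nu),\qquad\hat k(\nu)=\frac{\nu^2\psi_\epsilon(\nu)}{1+s^2\nu^2}.$$

Then $k$ is real, even and Schwartz, and it vanishes for $|t|<r-\epsilon$.

By concavity, $\log(1+\psi_\epsilon)\ge-2\hat\omega_0(\epsilon\nu)\log|A(i\nu)|$. The function $\log A+\gamma D$ is analytic in the right half-plane, is $O(|z|^{-2})$ at infinity, and has only a logarithmic singularity at zero. By Cauchy's theorem, its integral over the imaginary axis vanishes. Fourier inversion gives $\int\hat\omega_0(\epsilon\nu)D(i\nu)\,d\nu=\pi$, because $f=1$ on $[0,\epsilon]$. Dominated convergence now yields

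$$\liminf_{\epsilon\to0}\Lambda(\psi_\epsilon)\ge\gamma/2>\Lambda_0.$$

Fix $\epsilon$ with $\Lambda(\psi_\epsilon)>\Lambda_0$. Choose a large rational $\nu_0$ such that $|\nu^2\psi_\epsilon|\le\eta$ outside $[-\nu_0,\nu_0]$. Approximate $\psi_\epsilon$ from below on that interval by some $\psi\in\mathcal S$ that vanishes outside it. For large enough $\nu_0$ and a fine enough approximation, $\Lambda(\psi)>\Lambda_0$. ∎

**Proof of Theorem 3.**

*Step 1: the rule.* Put $\ell=T/a$ and $\kappa=\sqrt a/T$. Define the taper

$$\chi_t=\min\{1,\kappa(t-1),\kappa(T-t)\},\quad1\le t\le T,$$

and $\chi_t=0$ otherwise. Then $\ell\to\infty$, $\kappa\ell\to0$ and $\sum_t\chi_t^2\sim T$.

For a positive integer $M$, let $\Pi_M$ belong to a fixed $\lceil M\ell\rceil$-partition. For $e\in\mathbb R^T$ with partial sum vector $S(e)$, put

$$I_e(\omega)=\frac1{2\pi}\Big|\sum_t\chi_te_te^{i\omega t}\Big|^2,\qquad Q_\psi(e)=\int_{-\pi}^\pi\psi(\ell\omega)I_e(\omega)\,d\omega,\qquad V_M(e)=\frac{\|(I-\Pi_M)S(e)\|^2}{\ell^2}.$$

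Enumerate the triples $(\psi,\eta,M)\in\mathcal S\times\mathbb Q_{>0}\times\mathbb N$, independently of $T$. The $i$th triple defines the open cone $\mathcal C_i=\{e:Q_\psi(e)<\eta V_M(e)\}$, taken to be empty if the partition does not exist.

Let $\mathcal C$ be the union of those $\mathcal C_i$ whose standard Gaussian measure is at most $2^{-i}e^{-a}$. Declare stationarity if

$$(\delta(L)\Delta y_t)_{t=1}^T\in\mathcal C\quad\text{for every }(\delta_j)\in\mathbb R^p.$$

This event is Borel, since its complement is a projection of a closed set and hence $\sigma$-compact. Under any null law, the event implies $\varepsilon\in\mathcal C$. This proves part 1.

*Step 2: the cones that are eventually included.* Fix a triple. Let $\Psi$ be the convolution operator on square-summable sequences with symbol $\psi(\ell\omega)$. Regard $\chi$ as a contraction from $\mathbb R^T$ into that space. Then

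$$\mathbb Ee^{-Q_\psi(\varepsilon)/2}=\det(I+\chi'\Psi\chi)^{-1/2}.$$

For each unit vector $v$, Jensen's inequality gives

$$\log(1+\langle\chi v,\Psi\chi v\rangle)\ge\langle\chi v,\log(I+\Psi)\chi v\rangle.$$

Summing over an orthonormal eigenbasis of $\chi'\Psi\chi$ yields, for large $T$,

$$\log\det(I+\chi'\Psi\chi)\ge\frac{2\Lambda(\psi)}{\ell}\sum_t\chi_t^2=2a\{\Lambda(\psi)+o(1)\}.$$

The matrix of the non-negative form $V_M$ has norm $O(M^2)$ and trace $O(Ma)$. A Chernoff bound therefore gives $\Pr\{V_M(\varepsilon)>c_Ma\}\le e^{-2a}$, for a constant $c_M$ depending only on $M$. Hence

$$\Pr(\varepsilon\in\mathcal C_i)\le e^{-a\{\Lambda(\psi)-\eta c_M/2+o(1)\}}+e^{-2a}.$$

It follows that $\mathcal C_i\subset\mathcal C$ for all large $T$ whenever

$$\Lambda(\psi)>1+\eta c_M/2.\tag{A8}$$

*Step 3: choice of a cone for the alternative.* It suffices to consider subsequences along which $p/\ell\to r_0$ and $\varrho/(\theta\ell)\to s$. By assumption, $r_0+2s<1/2$.

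For a filter $\delta$, write $U=(\delta(L)x_t)_{t=1}^T$ and $e=(\delta(L)\Delta y_t)_{t=1}^T$. Almost surely, $U\ne0$ for all $\delta$. Indeed, applying $\Phi(L)$ to $U$ gives a non-zero filter of $\varepsilon$, and a tall Gaussian Toeplitz matrix has full column rank almost surely.

The vector $S(e)$ differs from $U$ by a constant. By Lemma 2, part 2, we can fix $M$ so large that, with probability tending to one,

$$\ell^2V_M(e)\ge\|U\|^2/2\quad\text{for all }\delta.\tag{A9}$$

Next choose $\Lambda_0>1$ with $2\Lambda_0(r_0+2s)<1$, and a rational $\eta>0$ with $1+\eta c_M/2<\Lambda_0$. Take $\psi$ and $k$ from Lemma 3, applied with $\eta/4$. Then (A8) holds. In view of (A9), it remains to prove

$$\sup_\delta\ \ell^2Q_\psi(e)/\|U\|^2\le\eta/4+o_p(1).\tag{A10}$$

*Step 4: proof of (A10).* Rescale so that $\|U\|=1$, and extend $U$ by zero. Then $\int I_U\le1$ and

$$\chi_te_t=\Delta(\chi U)_t-(\chi_t-\chi_{t-1})U_{t-1}.$$

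The last term has norm at most $\kappa=o(1/\ell)$. Put $\Theta(\nu)=(1+s^2\nu^2)\hat k(\nu)$. Since $\psi$ is bounded with compact support, Lemma 3 gives

$$\ell^2Q_\psi(e)=\int\psi(\ell\omega)(\ell\omega)^2I_U(\omega)\,d\omega+o(1)\le\int\Theta(\ell\omega)I_U(\omega)\,d\omega+\frac\eta4+o(1).\tag{A11}$$

We show that the last integral is $o_p(1)$. Fix $\epsilon>0$ so small that $k$ vanishes on $|t|\le r_0+2\epsilon$. Put $h=\lceil\epsilon\ell\rceil$, $d=p+h+q$ and

$$G(z)=\frac{1+z+\dots+z^{h-1}}h\Big\{1+\frac\varrho\theta(1-z)\Big\}\frac{\phi(z)}{\phi(1)}.$$

The last two factors multiply to $\Phi(z)/\Phi(1)$. We have $\deg G\le d$ and $\|G\|_1=O(1)$. Locally uniformly in $\nu$,

$$|G(e^{i\nu/\ell})|^2\to H_\epsilon(\nu)(1+s^2\nu^2),\qquad H_\epsilon(\nu)=\frac{\sin^2(\epsilon\nu/2)}{(\epsilon\nu/2)^2}.$$

Let $w_t=G(L)U_t$ for $d<t\le T$, and $w_t=0$ otherwise. Then $(w_t)_{t>d}\in\mathcal V_d$ and $\|w\|=O(1)$. The taper is $\kappa$-Lipschitz and vanishes at both ends of the sample, so

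$$\|G(L)(\chi U)-\chi w\|\le d\kappa\|G\|_1\to0.$$

Put $k_j=\ell^{-1}k(j/\ell)$. Then $\sum|k_j|=O(1)$ and $\sum k_j^2=O(1/\ell)$. For large $T$, $k_j=0$ when $|j|<d$. By Poisson summation, the symbol of $(k_j)$ is $\hat k(\ell\omega)+o(1)$, uniformly on $[-\pi,\pi]$. Parseval's identity and Lemma 1 now give

$$\int\hat k(\ell\omega)|G(e^{i\omega})|^2I_U(\omega)\,d\omega=\sum_{t,t'}w_t\,\chi_tk_{t-t'}\chi_{t'}\,w_{t'}+o(1)=O_p\Big(\frac d{\sqrt{\ell T}}\Big)+o(1).$$

This is $o_p(1)$, because $d=O(\ell)$ and $\ell=o(T)$.

As $G$ is bounded on the unit circle and $\hat k$ decays rapidly, $\hat k(\nu)|G(e^{i\nu/\ell})|^2\to H_\epsilon(\nu)\Theta(\nu)$ uniformly in $\nu$. Therefore

$$\sup_\delta\Big|\int\Theta(\ell\omega)I_U(\omega)\,d\omega\Big|\le\sup_\nu|\{1-H_\epsilon(\nu)\}\Theta(\nu)|+o_p(1).$$

The first term on the right tends to zero as $\epsilon\to0$. With (A11), this proves (A10) and the theorem. ∎

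## References

Andrews, D. W. K., Li, M., & Zheng, Y. (2026). Initial-condition-robust inference in autoregressive models. arXiv:2602.09382.

Arnold, M. C., & Reinschlüssel, T. (2024). Information-enriched selection of stationary and non-stationary autoregressions using the adaptive Lasso. arXiv:2402.16580.

Blough, S. R. (1992). The relationship between power and level for generic unit root tests in finite samples. *Journal of Applied Econometrics*, 7, 295–308.

Chang, Y., & Park, J. Y. (2002). On the asymptotics of ADF tests for unit roots. *Econometric Reviews*, 21, 431–447.

Cochrane, J. H. (1991). A critique of the application of unit root tests. *Journal of Economic Dynamics and Control*, 15, 275–284.

Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters. *Journal of Econometrics*, 133, 443–477.

Elliott, G., Rothenberg, T. J., & Stock, J. H. (1996). Efficient tests for an autoregressive unit root. *Econometrica*, 64, 813–836.

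Faust, J. (1996). Near observational equivalence and theoretical size problems with unit root tests. *Econometric Theory*, 12, 724–731.

Franchi, M., Georgiev, I., & Paruolo, P. (2024). Canonical correlation analysis of stochastic trends via functional approximation. Preprint.

Herwartz, H., & Siedenburg, F. (2010). A new approach to unit root testing. *Computational Economics*, 36, 365–384.

Kock, A. B. (2016). Consistent and conservative model selection with the adaptive Lasso in stationary and nonstationary autoregressions. *Econometric Theory*, 32, 243–259.

Mikusheva, A. (2007). Uniform inference in autoregressive models. *Econometrica*, 75, 1411–1452.

Müller, U. K. (2008). The impossibility of consistent discrimination between I(0) and I(1) processes. *Econometric Theory*, 24, 616–630.

Nabeya, S., & Perron, P. (1994). Local asymptotic distribution related to the AR(1) model with dependent errors. *Journal of Econometrics*, 62, 229–264.

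Paparoditis, E., & Politis, D. N. (2018). The asymptotic size and power of the augmented Dickey–Fuller test for a unit root. *Econometric Reviews*, 37, 955–973.

Pötscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems. *Econometrica*, 70, 1035–1065.

Reichold, K., & Schneider, U. (2025). Beyond the oracle property: Adaptive LASSO in cointegrating regressions with local-to-unity regressors. arXiv:2510.07204.

Said, S. E., & Dickey, D. A. (1984). Testing for unit roots in autoregressive-moving average models of unknown order. *Biometrika*, 71, 599–607.

Sargan, J. D., & Bhargava, A. (1983). Testing residuals from least squares regression for being generated by the Gaussian random walk. *Econometrica*, 51, 153–174.

Stock, J. H. (1999). A class of tests for integration and cointegration. In R. F. Engle & H. White (Eds.), *Cointegration, Causality, and Forecasting*. Oxford University Press.

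Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 389–434.

Wardak, A., & Karmakar, S. (2026). A characterization of the M-tests under nearly integrated nearly white noise. arXiv:2609.30504.
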